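# Low-Dimensional Simplex Embeddings and a Fast Approximation Scheme for the Bidirected Cut Relaxation

Claude

*Autonomous unpublished manuscript*

### Abstract

The flow form of the bidirected cut relaxation for the Steiner tree problem has one flow per terminal. Its geometric dual, the simplex-embedding LP, has one coordinate per terminal. We show that in every undirected graph with $k$ terminals, $2^{O(1/\varepsilon)}\log^2 k$ flows, or coordinates, determine its value within a factor $1+\varepsilon$.

This gives a randomized algorithm that solves the relaxation within a factor $1+\varepsilon$. For fixed $\varepsilon$ and polynomially bounded integer weights it takes time $m^{1+o(1)}$ on graphs with $m$ edges, for any number of terminals. The same holds for the network-coding capacity of a multicast in an undirected network. In contrast, computing this capacity exactly takes time $m^{2-o(1)}$ under the Strong Exponential Time Hypothesis.

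The main new tool is a map that keeps at most $K$ coordinates of every point of an embedding while stretching edges by a factor of only $1+O(1/\log K)$.

## 1 Introduction

A strong LP relaxation is useful only to the extent that it can be solved. For the Steiner tree problem, the bidirected cut relaxation [Edm67, Won84] is the basis of exact solvers [KM98], and its integrality gap is now known to be below 2 [BGT24, PT26]. Its feasible region also describes the ways to multicast through an undirected network using network coding [ACLY00, LLJL05].

The relaxation is, however, large. With $m$ edges and $k$ terminals it has $k-1$ flows, and hence $\Theta(km)$ variables. Chakrabarty, Devanur and Vazirani [CDV11] recast its dual as the problem of embedding the graph in a simplex with $k$ corners, which is an LP of the same size. For sparse graphs with many terminals, we know of no earlier algorithm that solves the relaxation to arbitrary constant accuracy in time $m^{2-\Omega(1)}$.

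In this paper we show that the dimension of the simplex can be made polylogarithmic. We divide the terminals at random into a sequence of blocks, without looking at the graph. The expected number of blocks is $2^{O(1/\varepsilon)}\log^2k$. For each block we ask for a *single* flow, which brings one unit to each of its members from the higher blocks. Arc capacities that support these flows are always feasible for the relaxation. Conversely, every feasible solution supports them after the load on each edge grows by an expected $O(\varepsilon)$ fraction (Theorem 4.2). The exponential dependence on $1/\varepsilon$ is necessary for this statement.

We use this to obtain our main result (Theorem 5.3). For integer costs and capacities between $1$ and $U$ on a graph with $n$ vertices, a randomized algorithm making $2^{O(1/\varepsilon)}\log^{O(1)}(nU)$ minimum cost flow computations approximates each of the following within a factor $1+\varepsilon$:

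- an optimal solution of the bidirected cut relaxation;
- the multicast capacity of an undirected network, together with a fractional orientation achieving the reported rate;
- a cheapest coded multicast of a given rate, where capacities may be exceeded by a factor $1+\varepsilon$.

For fixed $\varepsilon$ and polynomially bounded $U$, the running time is $m^{1+o(1)}$ by [CKL+22]. With the flow algorithm of the recent preprint [MCF26], the expected time is $m\log^{O(1)}n$, even for $\varepsilon=1/\log\log n$. For the capacity, some approximation appears unavoidable: an exact algorithm with running time $m^{2-\Omega(1)}$ would refute the Strong Exponential Time Hypothesis (Theorem 6.1).

The obstacle to grouping terminals is that their flows share capacity in the relaxation, whereas within one flow they compete for it. We therefore first prove that sharing can be bounded. If an $\varepsilon$ fraction of each arc's capacity is also available in reverse, the terminals can draw their flows from one another so that the total on an arc is at most about $e^{1/\varepsilon}$ times its capacity (Theorem 3.2). The proof is geometric. It rests on a map, which we call *harmonic truncation*, that makes an embedding sparse.

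The same map shows that the simplex-embedding LP has a $(1-\varepsilon)$-optimal solution with only $2^{O(1/\varepsilon)}\log k$ nonzero coordinates per vertex (Theorem 3.4). This is an existence result. Our algorithm returns a primal solution, whose near-optimality holds with high probability. Can a sparse dual certificate be found in the same time?

### 1.1 Related Work

The bidirected cut relaxation is exact for spanning trees [Edm67]. For quasi-bipartite graphs, [CDV11] bounded its gap by $4/3$ and gave a nearly linear time primal-dual algorithm with factor $3/2$. The gap bound was later improved to $73/60$ [GORZ12]. For general graphs, Byrka, Grandoni and Traub [BGT24] gave the first bound below 2, and Paschmanns and Traub [PT26] improved it to $1.898$. Vicari [Vic20] used simplex embeddings to prove a lower bound of $6/5$. The Steiner tree algorithms with factors $\ln4+\varepsilon$ [BGRS13] and $1.288$ [LZZZ26] round larger LPs. We do not improve these constants.

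Li, Li, Jiang and Lau [LLJL05] expressed undirected multicast capacity as an LP with one flow per receiver, and Lun et al. [LRM+06] studied minimum cost coded multicast. Agarwal and Charikar [AC04] showed that the largest advantage of coding over Steiner tree packing equals the gap of the bidirected cut relaxation. A factor 2 was attainable in almost linear time for both the relaxation and the capacity, through the terminal spanning tree [Meh88] and the Steiner minimum cut [LP20] respectively. When every vertex is a terminal, the capacity is the fractional spanning tree packing number. Chekuri and Quanrud gave nearly linear time approximation schemes for this number [CQ17a] and for the Held–Karp bound [CQ17b].

Several of our ingredients have precedents. Borchers and Du [BD97] proved that restricting the full components of a Steiner tree to $K$ terminals costs a factor $1+O(1/\log K)$. Theorem 3.2 is an analogue for fractional solutions, which need not decompose into trees. Its case $K=1$ is close to the multiflow theorem of Lovász and Cherkassky [Lov76, Che77]. Treating earlier sinks as sources is an idea of Hao and Orlin [HO94]. Sampling terminals at geometrically decreasing rates, so that few flows handle many terminals, comes from the isolating cut method of Li and Panigrahi [LP20]. The optimization in Section 5 uses multiplicative weights in the usual way [PST95, AHK12].

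## 2 Preliminaries

Let $G=(V,E)$ be a simple connected undirected graph with $n$ vertices and $m$ edges. Let $R\subseteq V$ be a set of $k\ge2$ *terminals*, with a root $r\in R$. Edges have positive costs $c$ and, where relevant, positive capacities $b$.

Let $A$ contain the two arcs $(u,v)$ and $(v,u)$ of each edge. For $x\in\mathbb R^A$, put
$$x^{\rm rev}(u,v):=x(v,u),\qquad \bar x:=x+x^{\rm rev}.$$
A vector equal to its reverse is *symmetric*, and we identify it with a function on $E$. Inner products such as $c\cdot x$ are taken over arcs. Inequalities, maxima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise.

For disjoint $Q,S\subseteq V$, a flow $f\in\mathbb R_+^A$ *feeds $Q$ from $S$* if its net inflow is 1 at each vertex of $Q$ and 0 at each vertex outside $Q\cup S$.

### 2.1 The bidirected cut relaxation

Call $X\subseteq V\setminus\{r\}$ a *terminal cut* if it meets $R$, and let $\delta^-(X)$ be the set of arcs entering $X$. Define
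$$P:=\{x\in\mathbb R_+^A:\ x(\delta^-(X))\ge1\text{ for every terminal cut }X\}.$$
The value of the relaxation and the *multicast capacity* are
$$BCR:=\min\{c\cdot x:\ x\in P\},\qquad CAP:=\max\{\rho:\ \rho\bar x\le b\text{ for some }x\in P\}.$$
Thus $CAP$ is the largest $\rho$ for which each edge's capacity can be split between its two directions so that $r$ can send $\rho$ units to each other terminal separately.

Following [CDV11], a *valid embedding* assigns to each vertex $v$ a point $z_v\in\mathbb R_+^R$, such that all points have the same coordinate sum $\lambda$ and $\frac12\|z_u-z_v\|_1\le c(u,v)$ on every edge. Its *value* is $\sum_{t\in R}z_t(t)-\lambda$. They prove that the maximum value is $BCR$.

One coordinate is redundant. Suppose that nonnegative vectors $z_v$, of any dimension, satisfy
$$\|(z_v-z_u)_+\|_1\le c(u,v)\qquad\text{for every arc }(u,v). \tag{1}$$
Append the coordinate $\lambda-\|z_v\|_1$, for a large $\lambda$. Half the $\ell_1$ distance then becomes $\max\{\|(z_v-z_u)_+\|_1,\|(z_u-z_v)_+\|_1\}$. So (1) is exactly the edge condition for an embedding in a simplex with one more corner.

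### 2.2 Standard tools

**Fact 2.1** *For every $x\in P$ there is a distribution on Steiner trees $T$ with $\Pr[e\in T]\le2\bar x(e)$ for all $e\in E$.*

Indeed, $\bar x$ is feasible for the undirected cut relaxation, whose gap is at most 2 for all nonnegative costs [GW95]. Hence no hyperplane separates $2\bar x$ from the set of vectors dominating a convex combination of Steiner trees.

**Fact 2.2** (Multiplicative weights; see [AHK12]) *Let $d\ge2$, $\omega\ge1$ and $0<\varepsilon<1$. For some $\tau=O(\omega^2\varepsilon^{-2}\log d)$, the exponential weights rule computes probability vectors $p^j$ from $g^1,\dots,g^{j-1}$ such that, for any $g^1,\dots,g^\tau\in[-\omega,\omega]^d$ and any probability vector $p$,*
$$\frac1\tau\sum_{j=1}^\tau g^j\cdot(p^j-p)\le\varepsilon .$$
*The bound remains true if each $p^j$ is rounded to a nonnegative vector within $\ell_1$ distance $\varepsilon/(2\omega)$.*

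The last sentence follows by running the rule with accuracy $\varepsilon/2$.

A *flow computation* takes a minimum cost flow instance with $O(m)$ arcs and integer data. It returns an optimal flow and optimal vertex potentials, or reports infeasibility. For polynomially bounded data this takes time $m^{1+o(1)}$ with high probability: the flow is found by [CKL+22], and the potentials by shortest paths in the residual graph [BNW22]. Theorem 2.1 of [MCF26] gives both in expected time $m\log^{O(1)}n$.

**Organization:** Section 3 introduces harmonic truncation and derives a primal and a dual consequence. Section 4 reduces the number of flows. Section 5 gives the algorithm, and Section 6 the lower bound for exact computation.

## 3 Harmonic Truncation and its Consequences

For a nonnegative vector $y$, let $y_{[i]}$ be its $i$th largest coordinate, padding with zeros when necessary. Let ${\rm top}_K(y):=y_{[1]}+\dots+y_{[K]}$.

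A simple way to make $y$ sparse is to subtract $y_{[i+1]}$ from every coordinate and take positive parts. At most $i$ coordinates survive. However, a change in $y_{[i+1]}$ is now copied into all $i$ of them. We compensate by averaging over $i$ with weights proportional to $1/i$.

**Definition 1** *Fix an integer $K\ge1$ and let $\eta:=1/(1+\frac12+\dots+\frac1K)$. The* harmonic truncation *of $y$ is the vector*
$$\Phi(y)(t):=\sum_{i=1}^K\frac\eta i\,\bigl(y(t)-y_{[i+1]}\bigr)_+ .$$

The weights $\eta/i$ sum to 1, and $\eta\le\min\{1,1/\ln(K+1)\}$.

**Lemma 3.1** *Let $y,y'$ be nonnegative vectors.*

*(a) $\Phi(y)$ is nonnegative, has at most $K$ nonzero coordinates, and satisfies*
$$y(t)-\sum_{t'\ne t}y(t')\le\Phi(y)(t)\le y(t).$$
*In particular, $\Phi$ fixes every vector with at most one nonzero coordinate.*

*(b)* $\ \|(\Phi(y')-\Phi(y))_+\|_1\le{\rm top}_K\bigl((y'-y)_+\bigr)+\eta\,{\rm top}_K\bigl((y-y')_+\bigr)$.

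**Proof:** A coordinate survives only if it exceeds $y_{[K+1]}$. Each term $(y(t)-y_{[i+1]})_+$ lies between $y(t)-y_{[2]}$ and $y(t)$, and $y_{[2]}\le\sum_{t'\neq t}y(t')$. This proves (a).

For (b), cut the segment from $y$ to $y'$ into finitely many pieces, on each of which a single permutation sorts the coordinates. The left side is subadditive over the pieces and the right side is additive. We may therefore assume that $y$ and $y'$ are both sorted in nonincreasing order.

Put $\Delta:=y'-y$. Coordinates $t>K$ of $\Phi(y)$ and $\Phi(y')$ vanish, and for $t\le K$,
$$\Phi(y')(t)-\Phi(y)(t)=\sum_{i=t}^K\frac\eta i\bigl(\Delta(t)-\Delta(i+1)\bigr)\le\Delta(t)_++\sum_{i=t}^K\frac\eta i\bigl(-\Delta(i+1)\bigr)_+ .$$
The last expression is nonnegative, so it also bounds the positive part. When we sum over $t$, the term with index $i$ occurs exactly $i$ times. The total is
$$\sum_{t=1}^K\Delta(t)_++\eta\sum_{i=1}^K\bigl(-\Delta(i+1)\bigr)_+,$$
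which is at most the right side of (b). □

### 3.1 Flows with bounded sharing

A point $x\in P$ carries a unit flow from $r$ to each terminal, and all of these flows may use the same arc. The next theorem bounds such overlap independently of the number of terminals.

**Theorem 3.2** *Let $x\in P$, let $r\in S\subseteq R$, and put $y:=x+\eta x^{\rm rev}$. There are flows $f_t$, for $t\in S\setminus\{r\}$, such that $f_t$ feeds $t$ from $S\setminus\{t\}$ and*
$$f_t\le y\quad\text{for each }t,\qquad\sum_tf_t\le Ky .$$
*Each $f_t$ can be taken to be a convex combination of paths from $S\setminus\{t\}$ to $t$.*

**Proof:** Let $C$ be the polytope of families $(f_t)$ of nonnegative vectors that satisfy the displayed bounds. It suffices to find a family in $C$ in which $f_t$ has net inflow at least 1 at $t$ and at least 0 at each vertex outside $S$. Path decomposition then extracts the required flows.

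Suppose there is none. A separating hyperplane gives multipliers $z_v(t)\ge0$ for the inflow constraints, which we extend by $z_v(t):=0$ for $v\in S\setminus\{t\}$, such that
$$\sum_tz_t(t)>\max_{(f_t)\in C}\ \sum_{(u,v)\in A}\sum_tf_t(u,v)\bigl(z_v(t)-z_u(t)\bigr).$$
The maximum can be taken arc by arc, so
$$\sum_tz_t(t)>\sum_{(u,v)\in A}y(u,v)\,{\rm top}_K\bigl((z_v-z_u)_+\bigr). \tag{2}$$

Now regard $z$ as an embedding, and put $z'_v:=\Phi(z_v)$. We have $z_r=0$, and for $t\in S\setminus\{r\}$ the point $z_t$ is supported on coordinate $t$. Lemma 3.1(a) gives $z'_r=0$ and $z'_t(t)=z_t(t)$.

For $0\le\theta<z_t(t)$, the set $\{v:z'_v(t)>\theta\}$ is therefore a terminal cut. Integrating its constraint over $\theta$ gives
$$z_t(t)\le\sum_{(u,v)\in A}x(u,v)\bigl(z'_v(t)-z'_u(t)\bigr)_+ .$$
Sum over $t$ and apply Lemma 3.1(b):
$$\sum_tz_t(t)\le\sum_{(u,v)\in A}x(u,v)\Bigl[{\rm top}_K\bigl((z_v-z_u)_+\bigr)+\eta\,{\rm top}_K\bigl((z_u-z_v)_+\bigr)\Bigr].$$
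After reversing the arcs in the second term, the right side equals that of (2). This is a contradiction. □

### 3.2 Sparse embeddings

In an optimal valid embedding the terminals need not lie on the coordinate axes, so truncation could destroy much of the value. We avoid this by truncating within random groups of coordinates. The same groups are used throughout the rest of the paper.

**Definition 2** *A* leveling *is a map $\pi:R\setminus\{r\}\to\{0,1,2,\dots\}$. Put*
$$N:=1+\max_t\pi(t),\qquad Q_i:=\{t:\pi(t)=i\},\qquad S_i:=\{r\}\cup\{t:\pi(t)\ge i\}.$$
*The sets $Q_0,\dots,Q_{N-1}$ are its* blocks. *In a* $q$-random leveling, *the levels are independent and $\Pr[\pi(t)\ge i]=(1-q)^i$.*

Write $\Lambda:=2+\ln k$.

**Claim 3.3** *A $q$-random leveling has the following properties.*

*(a) Given $S_i$, each member of $S_i\setminus\{r\}$ lies in $Q_i$ independently with probability $q$.*

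*(b) $\mathbb E[N]\le\Lambda/q$.*

*(c) For a terminal cut $X$, let $n_X$ be the number of its terminals that attain the highest level in $X$. Then $\mathbb E[n_X]\le1/(1-q)$.*

**Proof:** Part (a) holds because the geometric distribution is memoryless. For (b),
$$\mathbb E[N]\le\sum_{i\ge0}\min\{1,k(1-q)^i\}\le\lceil(\ln k)/q\rceil+1/q\le\Lambda/q .$$
For (c), the probability that a terminal is strictly above all others in $X$ is at least $1-q$ times the probability that it is weakly above them. At most one terminal is strictly above all others. □

**Theorem 3.4** *For $0<\varepsilon<1$ there is a valid embedding of value at least $(1-\varepsilon)BCR$ in which every vertex has at most $2^{O(1/\varepsilon)}\log k$ nonzero coordinates.*

**Proof:** By LP duality there are weights $w_X\ge0$ on the terminal cuts, of total $BCR$, such that the cuts entered by any arc $a$ have total weight at most $c(a)$.

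Let $q:=\varepsilon/12$ and $K:=\lceil e^{2/\varepsilon}\rceil$, so that $\eta\le\varepsilon/2$. By Claim 3.3 and Markov's inequality, each of the bounds
$$N\le3\Lambda/q,\qquad\sum_Xw_X(n_X-1)\le6q\cdot BCR$$
fails with probability at most $1/3$. Fix a leveling that satisfies both.

Assign each cut to one of its terminals of highest level. For $t\ne r$, let $z_v(t)$ be the total weight of the cuts that contain $v$ and are assigned to $t$. Then $z$ satisfies (1), $z_r=0$, and $\sum_tz_t(t)=BCR$.

Obtain $z'_v$ by applying $\Phi$ separately to the coordinates of each block. It has at most $KN$ nonzero coordinates. Summing Lemma 3.1(b) over the blocks shows that $z'/(1+\eta)$ satisfies (1). By Lemma 3.1(a),
$$\sum_tz'_t(t)\ge BCR-\sum_t\sum_{\substack{t'\ne t\\ \pi(t')=\pi(t)}}z_t(t')=BCR-\sum_Xw_X(n_X-1)\ge(1-\varepsilon/2)BCR .$$
Append a coordinate for $r$ to $z'/(1+\eta)$, as in Section 2.1. At $r$ this coordinate equals $\lambda$. The value is therefore at least $(1-\varepsilon/2)BCR/(1+\eta)\ge(1-\varepsilon)BCR$. □

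## 4 Polylogarithmically Many Flows Suffice

**Definition 3** *For a leveling $\pi$, let $P_\pi$ be the set of $x\in\mathbb R_+^A$ such that, for each $0\le i<N$, some flow $f_i\le x$ feeds $Q_i$ from $S_{i+1}$.*

**Lemma 4.1** *$P_\pi\subseteq P$ for every leveling $\pi$.*

**Proof:** Let $i$ be the highest level in a terminal cut $X$. Then $X$ meets $Q_i$ and avoids $S_{i+1}$. Hence the net flow of $f_i$ into $X$ is $|X\cap Q_i|\ge1$. □

We now prove an approximate converse. Given $0<\varepsilon<1$, set
$$K:=\lceil e^{2/\varepsilon}\rceil,\qquad q:=\frac1{\lceil24K^2\Lambda/\varepsilon\rceil},\qquad N_0:=\frac{8\Lambda}q,$$
$$L:=\lceil\log_2(4mN_0)\rceil,\qquad W:=K+2L+2 .$$
Thus $N_0=2^{O(1/\varepsilon)}\log^2k$ and $W=2^{O(1/\varepsilon)}\log n$.

**Theorem 4.2** *Let $x\in P$, and let $\pi$ be a $q$-random leveling. There is a symmetric vector $s\ge0$, depending on $\pi$, such that*

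1. *$x+s\in P_\pi$ always;*
2. *$\mathbb E[s]\le\varepsilon\bar x$;*
3. *with probability at least $3/4$, both $N\le N_0$ and $x+s\le W\bar x$.*

The idea is to add up the flows of Theorem 3.2 over one block. This can go wrong in two ways: two members of the block may compete for an arc, or one may draw its flow from another. Either event needs two terminals to fall in the block, so its expected effect is of order $q^2$. There are only about $\Lambda/q$ blocks, so the total effect tends to zero with $q$.

**Lemma 4.3** *Let $x\in P$, $y:=x+\eta x^{\rm rev}$ and $r\in S\subseteq R$. Let $Q$ contain each member of $S\setminus\{r\}$ independently with probability $q\le1/4$. There is a flow $f$, depending on $Q$, that feeds $Q$ from $S\setminus Q$ and satisfies, for every arc $a$,*
$$\mathbb E\bigl[(f(a)-y(a))_+\bigr]\le6K^2q^2\,\bar x(a),\qquad\Pr\bigl[f(a)>(K+2L)\bar x(a)\bigr]\le2^{1-L}.$$

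**Proof:** Before choosing $Q$, fix the flows $f_t$ of Theorem 3.2 and their path decompositions. We take $f:=f'+f''$, with the two parts defined as follows.

*The main flow.* Let $f'$ consist of the paths of the flows $f_t$, $t\in Q$, that start outside $Q$. Then $f'\le Ky\le K\bar x$.

For numbers $\alpha_t\in[0,1]$ we have
$$\Bigl(\sum_t\alpha_t-1\Bigr)_+\le\sum_{t<t'}\alpha_t\alpha_{t'} .$$
Indeed, $1-\sum_t\alpha_t+\sum_{t<t'}\alpha_t\alpha_{t'}$ is multilinear, and at a 0/1 vector with $j$ ones it equals $(j-1)(j-2)/2\ge0$.

If $y(a)>0$, apply this to $\alpha_t:=f_t(a)/y(a)$ for $t\in Q$. Over all of $S\setminus\{r\}$ these numbers sum to at most $K$, and each pair lies in $Q$ with probability $q^2$. Hence
$$\mathbb E\bigl[(f'(a)-y(a))_+\bigr]\le\tfrac12K^2q^2\,y(a)\le\tfrac12K^2q^2\,\bar x(a). \tag{3}$$
The bound is trivial if $y(a)=0$.

*The repair flow.* A terminal $t\in Q$ still lacks an amount $\sigma_t\in[0,1]$, the weight of its paths that start in $Q$. Put $\sigma_t:=0$ for $t\notin Q$. No path of $f_t$ starts at $t$, so $\mathbb E[\sigma_t]\le q^2$.

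For each tree $T$ in the distribution of Fact 2.1, fix a closed walk from $r$ that uses every edge of $T$ once in each direction. Mark the first visit to each member of $S$. For $t\in Q$, send $\sigma_t$ along the walk to the mark of $t$, starting at the latest earlier mark that belongs to $S\setminus Q$. Such a mark exists because $r\notin Q$.

Call the resulting flow $g_T$, and let $f''$ be the average of $g_T$ over the distribution of $T$. Then $f'+f''$ feeds $Q$ from $S\setminus Q$.

Fix an arc $a$ of the walk. Let $v_1,v_2,\dots$ be the terminals marked after $a$, in order. Let $Z_T$ be the largest $j\ge0$ with $v_1,\dots,v_j\in Q$. Then
$$g_T(a)=\sum_{j=1}^{Z_T}\sigma_{v_j}\le Z_T,\qquad\Pr[Z_T\ge j]\le q^j .$$
It follows that $\mathbb E[g_T(a)]\le q^2+\sum_{j\ge2}q^j\le\frac73q^2$. The edge of $a$ lies in $T$ with probability at most $2\bar x(a)$, so $\mathbb E[f''(a)]\le5q^2\bar x(a)$. Together with (3), this proves the first bound.

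For the second bound, let $Z$ be the average of $Z_T$ conditioned on $T$ containing the edge of $a$, with $Z:=0$ if no tree does. Then $f''(a)\le2Z\bar x(a)$. For each such $T$,
$$\mathbb E[2^{Z_T}]\le\sum_{j\ge0}(2q)^j\le2 .$$
Jensen's inequality gives $\mathbb E[2^Z]\le2$, and so $\Pr[Z>L]\le2^{1-L}$. □

**Proof of Theorem 4.2:** For each $i$ with $S_i\ne\{r\}$, let $f_i$ be the flow of Lemma 4.3 for $S=S_i$ and $Q=Q_i$. By Claim 3.3(a), the bounds of the lemma hold conditionally on $S_i$. Define
$$h:=\max_i\,(f_i-y)_+,\qquad s:=\eta\bar x+\max\{h,h^{\rm rev}\}.$$
Then $s$ is symmetric, and $x+s\ge y+h\ge f_i$ for all $i$. This proves the first statement.

Since $\sum_i\Pr[S_i\ne\{r\}]=\mathbb E[N]\le\Lambda/q$, we have
$$\mathbb E[h]\le\frac\Lambda q\cdot6K^2q^2\,\bar x\le\frac\varepsilon4\,\bar x .$$
With $\eta\le\varepsilon/2$, this proves the second statement.

In the same way, the probability that some $f_i$ exceeds $(K+2L)\bar x$ on some arc is at most $(\Lambda/q)\cdot2m\cdot2^{1-L}\le1/8$. If this does not happen, then $x+s\le W\bar x$. Finally, $\Pr[N>N_0]\le1/8$ by Markov's inequality. □

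Appendix A shows that no way of choosing the blocks avoids the exponential dependence on $1/\varepsilon$ in this theorem.

### 4.1 The geometric dual

By path decomposition, the inflow equations defining $P_\pi$ may be relaxed to lower bounds. The LP dual of $\min\{c\cdot x:x\in P_\pi\}$ is then
$$SE_\pi:=\max\Bigl\{\sum_{t\ne r}z_t(\pi(t)):\ \ z_v\in\mathbb R_+^N,\ \ z\text{ satisfies (1)},\ \ z_t(i)=0\text{ for all }t\in S_{i+1}\Bigr\}.$$
By Section 2.1 this is an embedding problem in a simplex with $N+1$ corners. All terminals of a block share one coordinate.

**Corollary 4.4** *Every leveling satisfies $SE_\pi\ge BCR$. With probability at least $1/4$, a $q$-random leveling has $N\le N_0$ and $SE_\pi\le(1+4\varepsilon)BCR$.*

**Proof:** The first statement follows from Lemma 4.1. For the second, apply Theorem 4.2 to an optimal $x$. We have $\mathbb E[c\cdot s]\le\varepsilon\,c\cdot\bar x=2\varepsilon\,BCR$, so $c\cdot s\le4\varepsilon\,BCR$ with probability at least $1/2$. □

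**Remark 1:** The stronger relaxation of [CDV11] amounts to requiring that the out-capacity of each non-terminal be at least its in-capacity (see [Vic20]). Adding a symmetric vector preserves this condition. Hence the same flows, together with these constraints, approximate the stronger relaxation as in Corollary 4.4.

## 5 A $(1+\varepsilon)$ Factor Algorithm

Throughout this section $\varepsilon\le1/8$, and $q,N_0,W$ are as in Section 4. The algorithm has two parts. FIT approximately minimizes a linear function over $P_\pi$. PACK calls it repeatedly to meet the capacities and a cost budget.

Both parts round their weights as Fact 2.2 permits, so the weights are nonnegative and sum to at most $1+\varepsilon$. The rounding is described in Appendix B.

### 5.1 The FIT procedure

We are given a leveling $\pi$, symmetric lengths $\ell>0$ and upper bounds $\kappa$ on the arcs. We allow each flow to exceed $x$, provided it pays for the excess. For $x\ge0$, let
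$$\varphi_i(x):=\min\{\ell\cdot(f-x)_+:\ f\le\kappa,\ f\text{ feeds }Q_i\text{ from }S_{i+1}\},$$
$$F(x):=\ell\cdot x+\sum_{i<N}\varphi_i(x).$$

One flow computation evaluates $\varphi_i(x)$. Contract $S_{i+1}$ to a source, and replace each arc $a$ by two parallel arcs of total capacity $\kappa(a)$. The first is free and has capacity $\min\{x(a),\kappa(a)\}$. The second has cost $\ell(a)$.

The same computation gives a subgradient. For potentials $z$ vanishing on $S_{i+1}$, write $\Delta(u,v):=z(v)-z(u)$. When the flow problem is feasible, LP duality gives
$$\varphi_i(x)=\max_z\Bigl\{\sum_{t\in Q_i}z(t)+\sum_{a\in A}\ \min_{0\le\xi\le\kappa(a)}\bigl[\ell(a)(\xi-x(a))_+-\xi\Delta(a)\bigr]\Bigr\}.$$
For fixed $z$, the term of arc $a$ is a convex function of $x(a)$. It has slope $-\min\{\Delta(a)_+,\ell(a)\}$ on $[0,\kappa(a)]$ and is constant afterwards. Thus $\varphi_i$ is convex. At optimal potentials these slopes form a subgradient, whose entry at $a$ lies in $[-\ell(a),0]$.

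---

**Algorithm 1** FIT$(\pi,\ell,\kappa)$

1. If for some $i$ no flow $f\le\kappa$ feeds $Q_i$ from $S_{i+1}$, report failure.
2. Run the rule of Fact 2.2 with $\omega:=2N$, one coordinate per arc, and one slack coordinate. In a round with weights $p$:
   - Set $x(a):=2p(a)/\ell(a)$.
   - Compute $F(x)$ and flows $f_i$ attaining the values $\varphi_i(x)$.
   - Give the rule the resulting subgradient of $F$, regarded as a function of $p$.
3. Return $\hat x:=\max_if_i$ from the round in which $F(x)$ was smallest.

---

**Lemma 5.1** *FIT makes $O(N^3\varepsilon^{-2}\log n)$ flow computations. Any output satisfies $\hat x\in P_\pi$ and $\hat x\le\kappa$. If some $x^\circ\in P_\pi$ has $x^\circ\le\kappa$ and $\ell\cdot x^\circ\le2$, then FIT succeeds and $\ell\cdot\hat x\le\ell\cdot x^\circ+\varepsilon$.*

**Proof:** The first two statements follow from the description. Given $x^\circ$, Step 1 succeeds and $F(x^\circ)=\ell\cdot x^\circ$. Moreover, $x^\circ$ corresponds to a probability vector, with weight $1-\ell\cdot x^\circ/2$ on the slack coordinate.

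The subgradients with respect to $p$ have entries in $[-2N,2N]$. By convexity and Fact 2.2, the average of $F$ over the rounds is at most $F(x^\circ)+\varepsilon$. In the chosen round, $\hat x\le x+\sum_i(f_i-x)_+$, and so $\ell\cdot\hat x\le F(x)$. □

### 5.2 The PACK procedure

Given capacities $b$, costs $c$ and a budget $B$, define the $m+1$ *loads* of $x$ to be $\bar x(e)/b(e)$ for $e\in E$, together with $c\cdot x/B$. Fix a symmetric $\kappa$ with $Wb\le\kappa\le2Wb$.

---

**Algorithm 2** PACK$(b,c,B)$

1. Run the rule of Fact 2.2 with $\omega:=4W+2/\varepsilon$ and one coordinate per load. Let $\tau$ be its number of rounds. In a round with edge weights $p(e)$ and budget weight $p(0)$:
   - Set $\ell(e):=p(e)/b(e)+(p(0)+\varepsilon)\,c(e)/B$.
   - Draw $\lceil4\ln(n\tau)\rceil$ fresh $q$-random levelings. Run FIT$(\pi,\ell,\kappa)$ on those with $N\le N_0$.
   - Select an output $\hat x$ with $\ell\cdot\hat x\le1+8\varepsilon$. If there is none, report failure.
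   - Give the rule the negated vector of loads of $\hat x$.
2. Return the average of the selected vectors.

---

**Lemma 5.2** *Any output of PACK lies in $P$ and has all loads at most $1+9\varepsilon$. If some $x^*\in P$ has all loads at most $1$, then PACK succeeds with probability at least $1-1/n$.*

**Proof:** Every selected vector lies in $P$ by Lemmas 4.1 and 5.1, and hence so does the average.

The edge loads of a selected vector are at most $4W$, because $\hat x\le\kappa$. Its budget load is at most $2/\varepsilon$, because $\ell\ge\varepsilon c/B$ and $\ell\cdot\hat x\le2$. So Fact 2.2 applies. In each round, the $p$-weighted sum of the loads is at most $\ell\cdot\hat x\le1+8\varepsilon$. Comparing with each unit vector in Fact 2.2 bounds each average load by $1+9\varepsilon$.

Now suppose that $x^*$ exists, and condition on the history before some round. This fixes $\ell$, and $\ell\cdot x^*\le1+2\varepsilon$. Apply Theorem 4.2 to $x^*$ and one fresh leveling. Since $\ell$ is symmetric,
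$$\mathbb E[\ell\cdot s]\le2\varepsilon(1+2\varepsilon)\le\tfrac52\varepsilon .$$
Thus $\ell\cdot s\le5\varepsilon$ with probability at least $1/2$. With probability at least $1/4$ we therefore have $N\le N_0$, and $x^\circ:=x^*+s$ satisfies
$$x^\circ\in P_\pi,\qquad x^\circ\le Wb\le\kappa,\qquad\ell\cdot x^\circ\le1+7\varepsilon\le2 .$$
In that event FIT returns an acceptable vector. The round fails with probability at most $(3/4)^{4\ln(n\tau)}\le1/(n\tau)$, and there are $\tau$ rounds. □

**Theorem 5.3** *Let the costs and capacities be integers in $[1,U]$, and let $0<\varepsilon<1$. For each of the following tasks there is a randomized algorithm that returns a point $x\in P$, which meets the stated bounds with probability at least $1-1/n$.*

1. *(Bidirected cut relaxation.) $c\cdot x\le(1+\varepsilon)BCR$.*
2. *(Multicast capacity.) $\min_{e:\,\bar x(e)>0}b(e)/\bar x(e)\ge CAP/(1+\varepsilon)$.*
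3. *(Minimum cost multicast.) For a given positive integer $\rho\le CAP$,*
$$\rho\bar x\le(1+\varepsilon)b\qquad\text{and}\qquad c\cdot x\le(1+\varepsilon)\min\{c\cdot x':\ x'\in P,\ \rho\bar x'\le b\}.$$

*The algorithm makes $2^{O(1/\varepsilon)}\log^{O(1)}(nU)$ flow computations, on integers bounded by $2^{O(1/\varepsilon)}(nU)^{O(1)}$. It uses $2^{O(1/\varepsilon)}m\log^{O(1)}(nU)$ further time.*

**Proof:** Capping the entries of a point of $P$ at 1 keeps it in $P$. So each task has an optimal solution $x^*\le1$, whose cost lies in $[1,2mU]$.

For the first task, run PACK with all capacities equal to 2, for each power $B$ of $1+\varepsilon$ in $[1,4mU]$, and return the cheapest output. For the third task, do the same with capacities $b/\rho$.

For the second task, note that $1/2\le CAP\le mU$. For each $\rho=\frac12(1+\varepsilon)^j$ in this range, run PACK with capacities $b/\rho$, unit costs and $B=2m$. Return the output of highest rate.

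In each task, one of the guesses is feasible and within a factor $1+\varepsilon$ of the optimum. Lemma 5.2, applied to that guess, gives the bounds with $(1+\varepsilon)(1+9\varepsilon)$ in place of $1+\varepsilon$. It remains to scale $\varepsilon$ down by a constant. If every call fails, we return the all-ones vector, which lies in $P$.

The number of guesses, the number of rounds of PACK, the number of levelings per round and the number of flow computations in FIT are each $2^{O(1/\varepsilon)}\log^{O(1)}(nU)$. Drawing a leveling takes $O(kN_0)$ coin tosses, since we can abandon it once $N>N_0$. The remaining work is $O(m)$ arithmetic operations per flow computation and per round. Appendix B bounds the size of the numbers. □

**Remark 2:** By [AC04] and [PT26], the fractional Steiner tree packing number lies between $CAP/1.898$ and $CAP$. The second task therefore estimates it within a factor $1.9$ in the same time.

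## 6 A Quadratic Lower Bound for the Exact Capacity

In the Orthogonal Vectors problem we are given two families $\mathcal I,\mathcal J$, each consisting of $M$ nonempty subsets of $[d]$. We must decide whether some $I\in\mathcal I$ and $J\in\mathcal J$ are disjoint. The Strong Exponential Time Hypothesis (SETH) implies that for every $\beta>0$ there is a constant $C$ such that the case $d=\lceil C\log M\rceil$ cannot be solved in time $O(M^{2-\beta})$ [Wil05].

Krauthgamer and Trabelsi [KT18] used layered networks to prove SETH lower bounds for directed flow problems with many sinks. Our network is of the same kind. The new difficulty is that its edges may be oriented freely, and we add terminals that force the orientation.

**Theorem 6.1** *Assuming SETH, there is no $\beta>0$ for which $CAP$ can be computed exactly in time $O(m^{2-\beta})$, even for polynomially bounded integer capacities.*

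**Proof:** Give each $J\in\mathcal J$ the weight $w_J:=1$, and add a further set $J^*:=[d]$ of weight $dM$. Let $\rho:=(d+1)M$ be the total weight.

The graph has the root $r$, a non-terminal for each of these weighted sets, and a non-terminal for each $i\in[d]$. Each set $J$ is joined to $r$ and to each of its elements by edges of capacity $w_J$.

Every other terminal is specified by a nonnegative integer vector $\theta$ on $[d]$ with sum $\rho$. It is joined to each $i$ with $\theta(i)>0$ by an edge of capacity $\theta(i)$. There are two kinds.

- *A guard $g_i$ for each $i\in[d]$.* Map every weighted set to one of its elements, choosing $i$ whenever possible. Let $\theta(i')$ be the weight mapped to $i'$. In particular, $\theta(i)=\sum_{J\ni i}w_J$.
- *A tester $t_I$ for each $I\in\mathcal I$.* Take any $\theta$ that is supported on $I$ and is at least $M$ on each element of $I$.

The graph has $O(Md+d^2)$ edges. It suffices to show that $CAP\ge\rho$ if and only if there is no disjoint pair.

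Suppose there is no disjoint pair. Orient all edges from the root to the sets, from sets to elements, and from elements to terminals. A guard receives $\rho$ units along its defining map. For a tester $t_I$, each $J\in\mathcal J$ sends its unit to an element of $I\cap J$. No element receives more than $M$ in this way, and $J^*$ supplies the remaining $dM$ units. Hence $CAP\ge\rho$.

Conversely, suppose that a fractional orientation supports rate $\rho$. The edges at a guard or tester have total capacity exactly $\rho$, so they all point fully into it.

Next consider the terminal cut $\{g_i,i\}$. The other elements contribute $\rho-\sum_{J\ni i}w_J$ to its incoming capacity, and the other terminals contribute nothing. So every edge between a set and $i$ points fully into $i$. This holds for every $i$.

Finally, for $I\in\mathcal I$, consider the terminal cut consisting of $t_I$, the elements of $I$, and the weighted sets that meet $I$. All of its incoming capacity comes from $r$, and so is at most the total weight of those sets. This must be at least $\rho$. Hence every $J$ meets $I$. □

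## References

[AC04] A. Agarwal and M. Charikar. On the advantage of network coding for improving network throughput. *IEEE Information Theory Workshop*, 2004.

[ACLY00] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. *IEEE Trans. Inform. Theory*, 46, 2000.

[AHK12] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[BD97] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 26, 1997.

[BGRS13] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 60, 2013.

[BGT24] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. *FOCS*, 2024.

[BNW22] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

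[CDV11] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Math. Programming*, 130, 2011.

[Che77] B. V. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody*, 13, 1977.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[CQ17a] C. Chekuri and K. Quanrud. Near-linear time approximation schemes for some implicit fractional packing problems. *SODA*, 2017.

[CQ17b] C. Chekuri and K. Quanrud. Approximating the Held–Karp bound for metric TSP in nearly-linear time. *FOCS*, 2017.

[GORZ12] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. *STOC*, 2012.

[GW95] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

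[HO94] J. Hao and J. B. Orlin. A faster algorithm for finding the minimum cut in a directed graph. *J. Algorithms*, 17, 1994.

[KM98] T. Koch and A. Martin. Solving Steiner tree problems in graphs to optimality. *Networks*, 32, 1998.

[KT18] R. Krauthgamer and O. Trabelsi. Conditional lower bounds for all-pairs max-flow. *ACM Trans. Algorithms*, 14, 2018.

[LLJL05] Z. Li, B. Li, D. Jiang, and L. C. Lau. On achieving optimal throughput with network coding. *INFOCOM*, 2005.

[Lov76] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28, 1976.

[LP20] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. *FOCS*, 2020.

[LRM+06] D. S. Lun et al. Minimum-cost multicast over coded packet networks. *IEEE Trans. Inform. Theory*, 52, 2006.

[LZZZ26] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

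[MCF26] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[Meh88] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Inform. Process. Lett.*, 27, 1988.

[PST95] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20, 1995.

[PT26] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[Vic20] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[Won84] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Math. Programming*, 28, 1984.

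## A An Example Requiring $2^{\Omega(1/\varepsilon)}$ Blocks

**Theorem A.1** *For $0<\varepsilon\le1/8$ there are an instance and a point $x\in P$ with the following property. Let a leveling $\pi$ and a vector $s\ge0$ have any joint distribution such that $x+s\in P_\pi$ always and $\mathbb E[s]\le\varepsilon\bar x$. Then $\mathbb E[N]\ge2^{\lfloor1/(4\varepsilon)\rfloor-2}$.*

**Proof:** Let $h:=\lfloor1/(4\varepsilon)\rfloor-1$. Take a complete binary tree with top vertex $v$ and $2^h$ leaves, and join a new vertex $r$ to $v$. The terminals are $r$ and the leaves. Let $x$ be 1 on arcs pointing away from $r$ and 0 on the others, so that $\bar x=1$.

For a leaf $t$, let $A_t$ be the set of $h+1$ arcs entering the vertex set of the $v$–$t$ path. Suppose that two leaves $t,t'$ lie in the same block, and let $X$ be the union of their paths. The flow of that block brings two units into $X$. But $x(\delta^-(X))=1$ and $\delta^-(X)\subseteq A_t\cup A_{t'}$, so $s(A_t)+s(A_{t'})\ge1$.

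Each block therefore contains at most one leaf with $s(A_t)<1/2$. Taking expectations,
$$\frac{2^h-\mathbb E[N]}2\le\sum_t\mathbb E[s(A_t)]\le2^h(h+1)\varepsilon\le\frac{2^h}4 .$$
Hence $\mathbb E[N]\ge2^{h-1}$. □

## B Precision of the Arithmetic

In every call to PACK made in Theorem 5.3, the capacities, costs and budget lie between $1/Y$ and $Y$, for some $Y=(nU)^{O(1)}$. Choose a sufficiently large integer $D=2^{O(1/\varepsilon)}(nU)^{O(1)}$. Compute the exponential weights to within $1/D$, and round the following quantities up to multiples of $1/D$.

- **The bounds $Wb$.** This gives a vector $\kappa$ with $Wb\le\kappa\le2Wb$.
- **The lengths $\ell(e)$ in PACK.** This amounts to increasing $p(e)$ by at most $Y/D$. The resulting lengths lie between $\varepsilon/Y^2$ and $O(Y^2)$.
- **The entries $x(a)$ in FIT.** This amounts to increasing $p(a)$ by $O(Y^2/D)$.

In both procedures the weights move by $O(mY^2/D)$ in $\ell_1$ distance. For large enough $D$ of the stated order, this is below the tolerance $\varepsilon/(2\omega)$ of Fact 2.2. The proofs of Lemmas 5.1 and 5.2 therefore apply to the rounded weights as written.

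Multiplying demands, capacities and costs by $D$ makes every flow instance integral, with data bounded by $2^{O(1/\varepsilon)}(nU)^{O(1)}$. The outputs are formed from the resulting flows by exact maxima and averages, so their membership in $P$ involves no rounding error.
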